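# An Integral Lower Bound for Differentially Private Regression Under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich (COLT 2021) proved that a real-valued class $\mathcal H$ is privately learnable if $\liminf_{\eta\downarrow0}\eta\cdot\mathrm{sfat}_\eta(\mathcal H)=0$, using a number of samples exponential in the sequential fat-shattering dimension. We ask how far this sample bound can be lowered. Let $\phi(u)$ be any prescribed bound on $\mathrm{sfat}_u$, and let $\eta$ be the largest scale with $\eta\phi(\eta)\le\alpha$. We construct a class with pseudo-dimension at most 3 and $\mathrm{sfat}_u=O(\phi(u))$ at every scale, for which $(\varepsilon,\delta)$-private learning to error $c\alpha$ requires
$$n=\Omega\left(\frac{\log(1/(8n\delta))}{\varepsilon\alpha}\int_\eta^1\phi(u)\,du\right)$$
samples. We also give an algorithm that matches this bound as $\delta\to0$, up to constant factors in $n$ and $\alpha$. Thus, under the growth condition, the private sample complexity can be an arbitrarily large power of $1/\alpha$, or exponential in $1/\alpha$, even when $O(1/\alpha^2)$ samples suffice without privacy. The construction combines finite groups without short coset cycles with expansion in $SL_m$.

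## 1 Introduction

Differential privacy [DMNS06] requires that a learner's output reveal little about any single training example. For binary classification its cost is governed by the Littlestone dimension $d$. A class is privately learnable exactly when $d$ is finite [ALMM19, BLM20], and the worst-case sample complexity is now known to be nearly linear in $d$ [MY26, ST26].

For regression, the Littlestone dimension is replaced by a function of scale, the sequential fat-shattering dimension $\mathrm{sfat}_\eta(\mathcal H)$ [RST15]. Extending [JKT20], Golowich [Gol21] showed that $2^{\tilde O(\mathrm{sfat}_\eta(\mathcal H))}/(\varepsilon\eta^4)$ samples suffice to learn privately with excess error $O(\eta\cdot\mathrm{sfat}_\eta(\mathcal H))$. This gives private learnability under the *growth condition* $\liminf_{\eta\downarrow0}\eta\cdot\mathrm{sfat}_\eta(\mathcal H)=0$. He asked whether the sample bound can be improved and whether the condition can be relaxed.

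To reach error $\alpha$, that algorithm descends to a scale $\eta$ with $\eta\cdot\mathrm{sfat}_\eta(\mathcal H)\lesssim\alpha$. This scale can be far smaller than $\alpha$, and a non-private learner would never need to look at it. In this paper we study how much a private learner must pay for the scales in between.

### 1.1 Results

A *profile* is a nonincreasing function $\phi:(0,1]\to[1,\infty)$. A class $\mathcal H\subset[-1,1]^{\mathcal X}$ *obeys* $\phi$ if $\mathrm{sfat}_u(\mathcal H)\le\phi(u)$ for all $u\in(0,1]$. Define
$$\eta_\phi(\alpha):=\sup\{u\in(0,1]:u\phi(u)\le\alpha\},\qquad I_\phi(\alpha):=\frac1\alpha\int_{\eta_\phi(\alpha)}^1\phi(u)\,du .$$
If no such $u$ exists, then $\eta_\phi(\alpha):=0$ and $I_\phi(\alpha)=\infty$. Errors are measured with the absolute loss. Our main result shows that every scale down to $\eta_\phi(\alpha)$ must be paid for.

**Theorem 1.1 (Lower bound).** *For every profile $\phi$ there is a countable class $\mathcal H\subset[0,1]^{\mathcal X}$ of pseudo-dimension at most $3$, obeying $5\phi$, with the following property. Let $\alpha\in(0,1/3]$, $\varepsilon\in(0,1]$ and $0<\delta<1/(8n)$. Suppose an $(\varepsilon,\delta)$-differentially private algorithm, given $n$ samples from any distribution realizable by $\mathcal H$, has error at most $\alpha/60$ with probability at least $1/2$. Then*
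$$n\ \ge\ \frac{I_\phi(\alpha)}{4\varepsilon}\,\log\frac1{8n\delta}.$$

The algorithm may be improper. The next result shows that $I_\phi$ cannot be replaced by anything essentially larger.

**Theorem 1.2 (Upper bound).** *Let $\mathcal H$ obey $\phi$, let $\alpha\in(0,1/3]$, and suppose $\eta:=\eta_\phi(\alpha)>0$. There is $\Delta\le\mathrm{poly}(1/\eta,\phi(c\eta^2))$, with $c>0$ an absolute constant, so that the following holds. For all $\varepsilon,\delta\in(0,1]$, there is an $(\varepsilon,\delta)$-differentially private algorithm which, given*
$$n=O\left(\frac{I_\phi(\alpha)}{\varepsilon}\Big(\log\frac1\delta+\Delta\Big)\right)$$
*samples from any distribution, has excess error at most $35\alpha$ with probability at least $0.9$.*

Let $n_\phi(\alpha,\varepsilon,\delta)$ be the sample complexity of private learning to excess error $\alpha$ with probability $0.9$, in the worst case over classes obeying $\phi$. The two theorems determine its leading term as $\delta\to0$.

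**Corollary 1.3.** *For every profile $\phi\ge5$, all $\alpha\le1/900$ and all $\varepsilon\in(0,1]$,*
$$\tfrac14 I_\phi(300\alpha)\ \le\ \liminf_{\delta\to0}\frac{\varepsilon\, n_\phi(\alpha,\varepsilon,\delta)}{\log(1/\delta)}\ \le\ \limsup_{\delta\to0}\frac{\varepsilon\, n_\phi(\alpha,\varepsilon,\delta)}{\log(1/\delta)}\ \le\ O\big(I_\phi(\alpha/35)\big).$$

All the profiles below satisfy the growth condition. In the last two rows $\alpha$ is a small constant and $d\to\infty$.

| $\phi(u)$ as $u\to0$, up to constants | Optimal coefficient of $\log(1/\delta)/\varepsilon$ |
|---|---|
| $u^{-p}$, with $0\le p<1$ | $\Theta_p(1/\alpha)$ |
| $1/(u\log(1/u))$ | $\Theta(\log(1/\alpha)/\alpha)$ |
| $1/(u\log^a(1/u))$, with $0<a<1$ | $\Theta_a(\alpha^{-1/a})$ |
| $1/(u\log\log(1/u))$ | $\exp(\Theta(1/\alpha))$ |
| $\min\{1/u,\ d\}$ | $\Theta(\log d)$ |
| $\min\{u^{-p},\ d\}$, with $p>1$ | $\Theta_p(d^{1-1/p})$ |

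At the endpoint $\phi(u)=1/u$ the integral diverges. Dividing the class of Theorem 1.1 by 5 then gives a class with $\eta\cdot\mathrm{sfat}_\eta\le1$ at all scales that is not privately learnable.

The lower bound holds for every $\delta<1/(8n)$. We match it only when $\log(1/\delta)\gtrsim\Delta$ and $n\le\delta^{-1/2}$, and we do not know whether the term $\Delta$ is needed.

**Techniques: moving hardness to fine scales.** Our hard distributions consist of $m\approx I_\phi(\alpha)$ kinds of examples, each of mass $1/m$. The target can be changed so that only one kind is affected. A private learner with few samples can barely react to such a change. If these changes form an expander, the learner must produce one hypothesis that is accurate for a substantial fraction of all targets, which is impossible.

A product of $m$ independent problems is hard for a similar reason, but it has dimension at least $m$ already at scale $\alpha$. The difficulty is to place the dimension at the fine scales prescribed by $\phi$. We take our hypotheses to be bump functions on a space that looks like a tree at coarse resolution. Otto's acyclic groups [Ott12, Ott18] provide the tree-like geometry, with no guarantee of expansion. We add expansion by letting elementary matrices carry a hidden line across this space.

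### 1.2 Related work

**Lower bounds for private learning.** The closest lower bound is due to Stemmer and Tsfadia [ST26]. They show that binary classes of VC dimension 2 and Littlestone dimension $d$ can require $\Omega(d\log d)$ samples when $\delta$ is inverse-polynomial in $n$, matching [MY26]. This corresponds to the constant profile $\phi\equiv d$. Moran, Shlimovich and Yan [MSY26] use cliques in random graphs to separate online and private learnability for partial and multiclass classes. Dharangutte and Sanyal [DS27] characterize private binary classification by stability under deletion of a $1/k$ fraction of the data; our resampling of a $1/m$ fraction is in the same spirit. These results concern discrete labels, where there is no dependence on scale. The use of lines to constrain improper learners goes back to Feldman and Xiao [FX15].

**Sources of our tools.** The integral of $\mathrm{sfat}$ appears in the loss bounds of [DG22] for realizable online regression. Our matrices are those of the coset complexes of [KO18], and Lemma 5.1 is the standard angle argument of [DJ02, EJ10], which we reprove for completeness. The algorithm for Theorem 1.2 uses a finite form of the Szlenk derivation [Szl68], related to the irreducibility of [GGKM21, Gol21], and the pigeonhole idea behind Golowich's filter. It runs the exponential mechanism [MT07] on a slope in the sense of Ekeland [Eke74], much as [RA19] does on a gradient norm.

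### 1.3 Overview of the paper

Section 2 contains preliminaries. Section 3 builds the underlying geometry, Section 4 defines the hard classes, and Section 5 shows that they are hard. Section 6 deduces Theorem 1.1, Section 7 gives the algorithm, and Section 8 lists open questions. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 PAC learning and differential privacy

As in [Gol21], domains and classes are countable, and learners output functions $h:\mathcal X\to[-1,1]$. We write $\mathrm{err}_Q(h):=\mathbb E_{(x,y)\sim Q}|h(x)-y|$. The *excess error* of $h$ is $\mathrm{err}_Q(h)-\inf_{f\in\mathcal H}\mathrm{err}_Q(f)$. A distribution is *realizable* if some $f\in\mathcal H$ has error zero. Logarithms are natural, and $\|f\|_\infty:=\sup_x|f(x)|$.

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $S,S'$ differing in one example. If $S,S'$ differ in at most $k$ examples, iterating gives
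$$\Pr[\mathcal A(S)\in\mathcal E]\le e^{k\varepsilon}\Pr[\mathcal A(S')\in\mathcal E]+ke^{(k-1)\varepsilon}\delta.\tag{1}$$

### 2.2 Sequential fat-shattering dimension

Consider a complete binary tree in which each internal node carries a point $x$ and a number $s$. It is *$u$-shattered* by $\mathcal F$ if for every root-to-leaf path some $f\in\mathcal F$ satisfies $f(x)\ge s+u/2$ wherever the path takes the upper branch, and $f(x)\le s-u/2$ wherever it takes the lower branch. The largest depth of such a tree is $\mathrm{sfat}_u(\mathcal F)$.

Nonempty $\mathcal F_1,\mathcal F_2\subset\mathcal F$ are *$u$-split* if there is a point $x$ with $f_1(x)\ge f_2(x)+u$ for all $f_1\in\mathcal F_1$ and $f_2\in\mathcal F_2$, or vice versa. In that case
$$\mathrm{sfat}_u(\mathcal F)\ge1+\min\{\mathrm{sfat}_u(\mathcal F_1),\mathrm{sfat}_u(\mathcal F_2)\}.\tag{2}$$

The *pseudo-dimension* of $\mathcal F$ is the largest $k$ for which there are pairs $(x_1,s_1),\dots,(x_k,s_k)$ such that every subset of $\{1,\dots,k\}$ equals $\{j:f(x_j)>s_j\}$ for some $f\in\mathcal F$.

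### 2.3 Acyclic groups

An *$E$-group* is a group $G$ generated by a set $E$ of distinct elements of order two. For $A\subset E$, let $G[A]$ be the subgroup generated by $A$.

**Definition 2.1.** An $E$-group is *$N$-acyclic* if the following holds. Whenever $2\le k\le N$, $A_j\subset E$, $w_j\in G[A_j]$ and $w_1\cdots w_k=1$, there is an index $j$, taken modulo $k$, with
$$w_j\in G[A_{j-1}\cap A_j]\cdot G[A_j\cap A_{j+1}].$$

This is [Ott18, Definitions 3.1 and 3.2], written in terms of $w_j=g_j^{-1}g_{j+1}$. The following is the one external result on which the lower bound relies.

**Proposition 2.2 (Otto [Ott12]; [Ott18, Section 5]).** *For every finite $E$-group $\Gamma$ and every $N\ge2$, there is a finite $N$-acyclic $E$-group $G$ with a homomorphism $G\to\Gamma$ that fixes each element of $E$.*

## 3 A graded order on cosets

Fix integers $m\ge3$ and $T\ge1$, and let $q$ be a power of two. Index rows and columns by $\mathbb Z_m=\{0,\dots,m-1\}$, and let $\mathsf E_{ij}$ denote the matrix units. Let $E$ consist of the involutions
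$$e_i(t):=\mathrm{Id}+t\,\mathsf E_{i,i+1}\in SL_m(\mathbb F_q),\qquad i\in\mathbb Z_m,\quad t\in\mathbb F_q\setminus\{0\}.$$
We call $i$ the *color* of $e_i(t)$. Apply Proposition 2.2 to the group they generate, obtaining a finite $6T$-acyclic $E$-group $G$. Let $U_i\le G$ be generated by the generators of color $i$, and let $G_i\le G$ be generated by those of all other colors.

A *vertex* is a coset $gG_i$ together with its color $i$. Let $\mathrm{col}(0),\mathrm{col}(1),\dots$ be the sequence of period $2m$ that begins
$$0,\ 1,\ \dots,\ m-1,\ m-1,\ \dots,\ 1,\ 0.$$

**Definition 3.1 (Nodes and distance).** A *node* is a pair $(a,s)$, where $s\ge0$ is an integer, called its *grade*, and $a$ is a vertex of color $\mathrm{col}(s)$. There is a *step* from $(a,s)$ to $(a',s')$ if $s<s'$ and $a\cap a'\neq\emptyset$. We write $v\preceq z$ if a chain of zero or more steps leads from $v$ to $z$. For $g\in G$ and a vertex $a$, set
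$$\nu(g):=(gG_0,0),\qquad \mathrm{dist}(g,a):=\inf\{s:\nu(g)\preceq(a,s)\}.$$

Two nodes whose vertices intersect are either equal or joined by a step. In particular, $\mathrm{dist}(g,gG_i)=i$. The next lemma expresses the tree-like nature of this order.

**Lemma 3.2.** *The following hold for nodes of grade less than $T$.*

1. *(Interpolation.) Let $V$ be a nonempty finite set of nodes with $v\preceq z_1$ and $v\preceq z_2$ for all $v\in V$. Then there is a node $z$ with $z\preceq z_1$, $z\preceq z_2$ and $v\preceq z$ for all $v\in V$.*
2. *(No crowns.) If $v_i\preceq z_j$ for all distinct $i,j\in\{1,2,3\}$, then $v_k\preceq z_k$ for some $k$.*
3. *(Reflection.) Suppose $\nu(g)\preceq z$, $z'\preceq z$ and $z'\preceq(a,s)$, where $z,z'$ have grades $r,r'$. Then $\mathrm{dist}(g,a)\le s+2(r-r')+4m$.*

Next, let $\mathbb K=\mathbb F_q(\xi)$ be any finite extension field, with $\xi\ne0$. It is important that $\mathbb K$ may be chosen *after* $G$. Twist the generators of color $0$ by setting
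$$\Lambda(e_0(t)):=\mathrm{Id}+t\xi\,\mathsf E_{01},\qquad\Lambda(e_i(t)):=\mathrm{Id}+t\,\mathsf E_{i,i+1}\quad(i\neq0).$$
This need not define a homomorphism on $G$, but it does so locally. The *width* of $w\in G$ is the least number of elements of $\bigcup_iG_i$ whose product is $w$.

**Lemma 3.3 (Transport).** *The map $\Lambda$ extends to all elements of width at most $3T$, with values in $SL_m(\mathbb K)$, so that $\Lambda(ww')=\Lambda(w)\Lambda(w')$ whenever the widths of $w$ and $w'$ sum to at most $3T$.*

## 4 The hard classes: obtaining small dimension

Fix weights $1\ge b_1\ge\dots\ge b_T>0$ with sum $B\le m$, and put $b_i:=0$ for $i>T$. Define
$$\psi(s):=\frac1{10}\Big(b_{s+1}+\frac1m\sum_{i>s}b_i\Big),\qquad\bar\psi:=\frac1m\sum_{s=0}^{m-1}\psi(s)\ \ge\ \frac{B}{10m}.\tag{3}$$
The function $\psi$ is nonincreasing, takes values in $[0,1]$, and vanishes for $s\ge T$.

Let $\mathcal L$ be the set of affine lines in the row space $\mathbb K^m$ that miss the origin. On the domain $G\times\mathbb Z_m\times\mathbb K^m$, define the class $\mathcal F:=\{f_{g,\ell}:g\in G,\ \ell\in\mathcal L\}$ by
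$$f_{g,\ell}(g',i,y):=\begin{cases}\psi(\mathrm{dist}(g,g'G_i))&\text{if }\mathrm{dist}(g,g'G_i)<T\text{ and }y\in\ell\,\Lambda(g^{-1}g'),\\0&\text{otherwise.}\end{cases}$$
This is well-defined: if $\mathrm{dist}(g,g'G_i)<T$, then a witnessing chain has at most $T$ nodes, so $g^{-1}g'$ has width at most $T$. One should think of $f_{g,\ell}$ as a bump around $g$ that is visible only on the transported line.

**Lemma 4.1 (Small dimension).** *For every choice of $q,G,\mathbb K$, the class $\mathcal F$ has pseudo-dimension at most $3$, and for all $u>0$,*
$$\mathrm{sfat}_u(\mathcal F)\le2+\min\Big\{T,\ \#\{i:b_i>u\}+\frac{B}{2mu}\Big\}.$$

The proof follows the upper branches of a shattered tree. By interpolation, the constraints on $g$ seen so far are summarized by a single node. By reflection, a query with a large margin forces a large drop in the grade of that node, unless the grade is already small.

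## 5 From expansion to hardness

For $\theta=(g,\ell)\in\Theta:=G\times\mathcal L$, define a distribution $Q_\theta$ as follows. Draw a color $i\in\mathbb Z_m$ and an element $w\in G_i$ uniformly. With probability $1/2$ draw $y$ uniformly from $\ell$, and otherwise uniformly from $\mathbb K^m$. Output
$$x=(gw,\ i,\ y\Lambda(w))\qquad\text{with label}\qquad f_{g,\ell}(x)=\psi(i)\,\mathbf 1[y\in\ell].$$

The group $U_j$ acts on $\Theta$ by $(g,\ell)v:=(gv,\ell\Lambda(v))$. If $v\in U_j$ and $i\neq j$, then $v\in G_i$, so $vw$ is again uniform on $G_i$. Hence $Q_\theta$ and $Q_{\theta v}$ agree conditionally on each color other than $j$.

These moves mix the line rapidly. Let $P_j$ be the orthogonal projection on $L_2(\mathcal L)$ that averages over $\Lambda(U_j)$, and let $\Pi$ be the projection onto the constants.

**Lemma 5.1 (Expansion).** *If $q\ge4m^2$, then for every $\mathbb K$ we have $\|P_0P_1\cdots P_{m-1}-\Pi\|\le3m^{3/2}/\sqrt q$ in operator norm.*

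**Lemma 5.2 (Hardness).** *Given $m$, $T$, $(b_i)$ and $n$, one can choose $q,G,\mathbb K$ so that the following holds for all $\varepsilon\in(0,1]$ and $\delta>0$. Suppose an $(\varepsilon,\delta)$-differentially private algorithm, given $n$ samples from any $Q_\theta$, has error at most $\bar\psi/4$ with probability at least $1/2$. Then $8n\delta\,e^{2\varepsilon n/m}>1$.*

Chaining (1) across all $m$ colors would multiply $\delta$ by about $e^{\varepsilon n}$, which is too much. The proof of Lemma 5.2 instead removes the effect of $\delta$ one color at a time, and only then chains the resulting inequalities.

## 6 Putting it all together: proof of Theorem 1.1

Given $\phi$, let $T$ be any positive integer with $\phi(u)\ge T$ for some $u$. Set
$$b_i:=\sup\{u\in(0,1]:\phi(u)\ge i\}\quad(1\le i\le T),\qquad B_T:=b_1+\dots+b_T.$$
Then $b_1=1$ and $\#\{i:b_i>u\}\le\phi(u)$. Call $(m,T)$ *admissible* if $m\ge\max\{3,B_T\}$ and $B_T/m\le u\phi(u)$ for every $u$ with $\phi(u)<T$. By Lemma 4.1, the classes built from an admissible pair satisfy $\mathrm{sfat}_u\le2+\frac32\phi(u)$ for all $u\in(0,1]$.

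For each admissible pair and each $n$, take the finite class given by Lemma 5.2. Place these classes on disjoint domains, extend their functions by zero, and let $\mathcal H$ be the union.

In any shattered tree, the functions used above the root are positive at the root, so they all come from one class. Hence $\mathrm{sfat}_u(\mathcal H)\le3+\frac32\phi(u)\le5\phi(u)$. Similarly, any four points witnessing pseudo-dimension 4 would lie in one domain, because some function is positive on all of them. The argument of Lemma 4.1 uses only functions that are positive on at least three of these points, so it applies unchanged. Thus $\mathcal H$ has pseudo-dimension at most 3.

Now fix $\alpha\le1/3$ and any $\eta\in(0,1]$ with $\eta\ge\eta_\phi(\alpha)$. Put $T:=\lfloor\phi(\eta)\rfloor$ and $m:=\lceil B_T/\alpha\rceil\ge3$. If $\phi(u)<T$, then $u>\eta$, and so $u\phi(u)>\alpha\ge B_T/m$. Hence $(m,T)$ is admissible. Since $B_T/m\ge3\alpha/4$, (3) gives $\bar\psi/4\ge\alpha/60$. Finally,
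$$B_T=\int_0^1\#\{i\le T:b_i\ge u\}\,du\ \ge\ \int_\eta^1\lfloor\phi(u)\rfloor\,du\ \ge\ \frac12\int_\eta^1\phi(u)\,du .$$
Lemma 5.2 therefore yields
$$n\ >\ \frac m{2\varepsilon}\log\frac1{8n\delta}\ \ge\ \frac1{4\varepsilon\alpha}\Big(\int_\eta^1\phi(u)\,du\Big)\log\frac1{8n\delta}.$$
Letting $\eta\downarrow\eta_\phi(\alpha)$ proves the theorem. ∎

The lower bound of Corollary 1.3 follows by applying Theorem 1.1 to $\phi/5$ and $60\alpha$. Indeed, $I_{\phi/5}(60\alpha)=I_\phi(300\alpha)$, and $\log\frac1{8n\delta}=(1-o(1))\log\frac1\delta$ unless $n\ge\log^2(1/\delta)$. The upper bound is Theorem 1.2, which we prove next.

## 7 The algorithm `SlopeLearn`: a matching upper bound

Fix $\mathcal H,\phi,\alpha,\eta$ as in Theorem 1.2, and write $I:=I_\phi(\alpha)$. Since $\phi$ is nonincreasing, $\eta\phi(\eta)\le\alpha$. It follows that $\eta\le1/3$ and $\alpha I\ge2/3$. Let $\mathcal C$ be the countable set of finite rational convex combinations of members of $\mathcal H$. Set
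$$d:=\lfloor\phi(\eta)\rfloor,\qquad\tau:=\frac\eta{2d+2},\qquad L:=(4/\tau)^{\mathrm{sfat}_{\tau/2}(\mathcal C)},\qquad R:=\eta^{-d}.$$
The number $L$ is finite by Lemma A.1.

A *record* is a finite sequence $\sigma$ of numbers from $\{2\eta,4\eta,8\eta,\dots\}\cap(0,1]$. We write $|\sigma|$ for the sum of its entries, and $\sigma\rho$ for the result of appending $\rho$. There are at most $R$ records of length at most $d$.

**Definition 7.1 (Derived classes).** Let $\mathcal G_\emptyset:=\mathcal H$. Let $\mathcal G_{\sigma\rho}$ consist of all $g\in\mathcal C$ with the following property: for every $A\subset\mathcal X$ with $|A|\le d+1$, some $f\in\mathcal G_\sigma$ satisfies $|f-g|\le\tau$ on $A$ and $\|f-g\|_\infty>\rho$.

**Lemma 7.2.** *If $\mathcal G_\sigma\ne\emptyset$, then $\sigma$ has length at most $d$ and $|\sigma|\le3\alpha I$.*

Call a set *separated* if its members are pairwise at distance at least $8\eta$.

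**Lemma 7.3 (Merging).** *Every finite separated $V\subset\mathcal G_\sigma$ with $|V|>L$ has a nonempty subset $U$ whose mean $g$ lies in $\mathcal G_{\sigma\rho}$ for some $\rho>\frac14\mathbb E_{f\in U}\|f-g\|_\infty$.*

**Lemma 7.4 (Rounding).** *There is a map $\mathrm{Rep}:\bigcup_\sigma\mathcal G_\sigma\to\mathcal C$ with $\|\mathrm{Rep}(f)-f\|_\infty\le32\alpha$ for all $f$, which takes at most $(d+1)RL$ values on any set of diameter at most $16\eta$.*

The algorithm rewards records with a large sum, and scores a candidate by the steepest rate at which its objective can be improved.

> **Algorithm 1: `SlopeLearn`.** Input: $S=((x_i,y_i))_{i\le n}$.
>
> 1. Set $M:=(d+1)R^2L^2$ and $\lambda:=3+\frac4\varepsilon\log\frac{2M}\delta$.
> 2. For each pair $(g,\sigma)$ with $g\in\mathcal G_\sigma$, define
> $$F_S(g,\sigma):=\sum_{i=1}^n|g(x_i)-y_i|-5\lambda|\sigma|,\qquad\mathrm{slope}_S(g,\sigma):=\sup_{(g',\sigma')}\frac{F_S(g,\sigma)-F_S(g',\sigma')}{\|g-g'\|_\infty+\eta},$$
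> where the supremum is over pairs with $g'\in\mathcal G_{\sigma'}$.
> 3. For $h$ in the range of $\mathrm{Rep}$, set $\mathrm{score}_S(h):=\inf\{\mathrm{slope}_S(g,\sigma):\mathrm{Rep}(g)=h\}$.
> 4. Among the $h$ with $\mathrm{score}_S(h)<\lambda$, output one with probability proportional to $\exp(-\varepsilon\cdot\mathrm{score}_S(h)/4)$.

**Lemma 7.5.** *`SlopeLearn` is well-defined and $(\varepsilon,\delta)$-differentially private. The empirical error of its output exceeds that of any member of $\mathcal H$ by at most $32\alpha+20\lambda\alpha I/n$.*

To prove Theorem 1.2, take $n=\lceil20\lambda I\rceil+n_0$, with $n_0$ from Lemma A.1. The excess empirical error is then at most $33\alpha$, so the excess population error is at most $35\alpha$ with probability at least $0.9$. Since $d\le1/\eta$ and $\tau\ge\eta^2/2$, Lemma A.1 shows that $\Delta:=\log(2M)+n_0$ has the stated size. ∎

## 8 Conclusion and future work

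The scale at which $\eta\cdot\mathrm{sfat}_\eta$ first drops below $\alpha$ is intrinsic to private regression. In the worst case, and as $\delta\to0$, the number of samples is proportional to the area under the dimension curve down to that scale.

The main remaining question is whether Theorem 1.1 is also tight for inverse-polynomial $\delta$. For example, do $\mathrm{polylog}(d)$ samples suffice at constant accuracy for every class obeying $\min\{1/u,d\}$? Our classes are also very large, because of Proposition 2.2, and it would be interesting to find small ones.

## A Additional preliminaries

**Lemma A.1.** *If $\mathcal H$ obeys $\phi$, then its rational convex hull $\mathcal C$ satisfies $\mathrm{sfat}_u(\mathcal C)\le\mathrm{poly}(1/u,\phi(u/4))$. Moreover, there is an integer $n_0\le\mathrm{poly}(1/\alpha,\phi(c\alpha))$ so that for $n\ge n_0$ i.i.d. samples, with probability at least $0.9$, the empirical and population errors of every $g\in\mathcal C$ differ by at most $\alpha$.*

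*Proof.* We use the sequential covering bound of [RST15]. For each depth-$k$ tree of points there are at most $(2ek/v)^{\mathrm{sfat}_v(\mathcal H)}$ trees with values in $[-1,1]$ such that every $h\in\mathcal H$, along every path, stays within $v$ of one of them.

Suppose $\mathcal C$ $u$-shatters a tree of depth $k$. Let $\zeta\in\{\pm1\}^k$ be a uniformly random path, visiting points $x_1,\dots,x_k$. Then
$$\frac{ku}2\le\mathbb E\sup_{g\in\mathcal C}\sum_t\zeta_tg(x_t)=\mathbb E\sup_{h\in\mathcal H}\sum_t\zeta_th(x_t)\le\frac{ku}4+\sqrt{2k\,\phi(u/4)\log(8ek/u)}.$$
The last step uses the cover with $v=u/4$ and the maximal inequality for finitely many subgaussian variables. Thus $k\le32u^{-2}\phi(u/4)\log(8ek/u)$, which proves the first claim.

By [MV03], in the form stated in [Gol21, Appendix A.1], uniform convergence within $\alpha$ holds with $O((\mathrm{fat}_{c_0\alpha}(\mathcal C)+1)\alpha^{-2}\log(1/\alpha))$ samples. The second claim follows because the fat-shattering dimension is at most $\mathrm{sfat}$. ∎

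## B Proofs for Section 3: the graded order

*Proof of Lemma 3.2.* We first show that short cycles have chords. Let $a_1,\dots,a_k$, with $4\le k\le6T$, be a cyclic sequence of vertices of colors $i_1,\dots,i_k$ in which consecutive vertices intersect. Choose $g_j\in a_{j-1}\cap a_j$, and put $w_j:=g_j^{-1}g_{j+1}\in G_{i_j}$. These elements multiply to $1$. By acyclicity, some $w_j$ equals $w'w''$ with $w'\in G_{i_{j-1}}$ and $w''\in G_{i_{j+1}}$. Then
$$g_jw'=g_{j+1}(w'')^{-1}\in a_{j-1}\cap a_{j+1}.\tag{4}$$

A *zigzag* is a cycle of two or three *bottom* nodes $v_i$ alternating with as many *top* nodes $z_j$, together with a chain from each bottom node to each adjacent top node. A zigzag $(v_i',z_j')$ with the same adjacency pattern is *inside* it if $v_i\preceq v_i'$ and $z_j'\preceq z_j$ for all $i,j$. We claim that inside any zigzag with grades less than $T$ there is one in which some adjacent pair coincides, $v_i'=z_j'$.

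Take an inside zigzag with the fewest steps, and suppose every chain has at least one step. Its nodes form a cycle of length between $4$ and $6T$. By (4), some node $p$ has neighbors $p^-,p^+$ whose vertices intersect. Name them so that $p^-\preceq p^+$ by at most one step. There are three cases:

- If $p$ is interior to a chain, delete it.
- If $p$ is a bottom node, make $p^-$ the new bottom node.
- If $p$ is a top node, make $p^+$ the new top node.

Each case gives an inside zigzag with fewer steps. This contradiction proves the claim.

For item 1 with $V=\{v_1,v_2\}$, apply the claim to the zigzag $v_1,z_1,v_2,z_2$, and take $z:=v_i'=z_j'$. For larger $V$, replace two of its members by their interpolant and use induction. If $|V|=1$, take its only member.

For item 2, apply the claim to $v_1,z_2,v_3,z_1,v_2,z_3$. We obtain $v_i'=z_j'$ with $i\ne j$. If $k$ is the third index, then $v_k\preceq v_k'\preceq z_j'=v_i'\preceq z_k'\preceq z_k$.

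For item 3, write $z=(b,r)$ and $z'=(b',r')$. Choose $k\equiv-1$ and $k'\equiv0$ modulo $2m$ with
$$2r\le k<2r+2m,\qquad k-2r'\le k'<k-2r'+2m.$$
The maps $t\mapsto k-t$ and $t\mapsto t+k'$ preserve $\mathrm{col}$. Use the first to reverse the chain from $z'$ to $z$, and the second to shift the chain from $z'$ to $(a,s)$. This gives
$$\nu(g)\preceq(b,r)\preceq(b,k-r)\preceq(b',k-r')\preceq(b',r'+k')\preceq(a,s+k').$$
Since $k'<2(r-r')+4m$, the item follows. ∎

*Proof of Lemma 3.3.* For each $i$, the pairs $(j,j+1)$ with $j\neq i$ form a path. We can therefore choose $d_j\in\mathbb K\setminus\{0\}$ so that, for every $j\ne i$, the ratio $d_j/d_{j+1}$ is $\xi$ if $j=0$ and is $1$ otherwise. Compose the homomorphism $G_i\to SL_m(\mathbb F_q)$ with conjugation by $\mathrm{diag}(d_j)$. The result is a homomorphism $\Lambda_i:G_i\to SL_m(\mathbb K)$ that agrees with $\Lambda$ on the generators of $G_i$. In particular, $\Lambda_i$ and $\Lambda_{i'}$ agree on the subgroup generated by their common generators.

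We claim that if $w_j\in G_{i_j}$, $k\le6T$ and $w_1\cdots w_k=1$, then $\prod_j\Lambda_{i_j}(w_j)=\mathrm{Id}$. This is clear for $k=1$. For $k\ge2$, write some $w_j=w'w''$ as in Definition 2.1. Absorb $w'$ into the cyclically preceding factor and $w''$ into the cyclically following one. This changes both products at most by conjugation and leaves $k-1$ factors, so the claim follows by induction.

By the claim, $\Lambda(w):=\prod_j\Lambda_{i_j}(w_j)$ is the same for all factorizations of $w$ into at most $3T$ factors. Concatenating factorizations gives multiplicativity. ∎

## C Proofs for Section 4: the hard classes

*Proof of Lemma 4.1.* For $x=(g',i,y)$, let $a(x):=g'G_i$. Say that $f_{g,\ell}$ is *masked* at $x$ if $f_{g,\ell}(x)\ne\psi(\mathrm{dist}(g,a(x)))$.

**Masking is rare.** Suppose $f_{g^\star,\ell^\star}$ is positive at points $x_t=(g_t',i_t,y_t)$, $1\le t\le k$. By Lemma 3.3, the vectors $\tilde y_t:=y_t\Lambda((g_t')^{-1}g^\star)$ all lie on $\ell^\star$.

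Let $f=f_{g,\ell}$ be positive at one of these points. Then $g^{-1}g^\star$ has width at most $2T$, so the line $\tilde\ell:=\ell\Lambda(g^{-1}g^\star)$ is defined. By Lemma 3.3 again,
$$f(x_t)=\psi(\mathrm{dist}(g,a(x_t)))\cdot\mathbf 1[\tilde y_t\in\tilde\ell]\qquad\text{for all }t.$$
Two distinct lines share at most one point. Hence:

> $(\ast)$ If $f$ is masked at $x_t$, then all $j$ with $f(x_j)>0$ have the same $\tilde y_j$, and it differs from $\tilde y_t$.

**Sequential dimension.** Take a $u$-shattered tree of depth $k\ge1$, and let $x_1,\dots,x_k$ be the points on the path that always takes the upper branch. Let $f_t=f_{g_t,\ell_t}$ realize a path that first takes the lower branch at $x_t$, and let $f_{k+1}$ realize the upper path. Then
$$f_j(x_t)\ge f_t(x_t)+u>0\qquad\text{for all }j>t.\tag{5}$$
Apply $(\ast)$ with $f_{g^\star,\ell^\star}=f_{k+1}$. If $t\ge2$ and $f_t$ is masked at $x_t$, then $\tilde y_1=\dots=\tilde y_{t-1}\neq\tilde y_t$. This can hold for at most one $t$. Call the remaining indices in $\{2,\dots,k\}$ *regular*; there are at least $k-2$ of them.

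Let $s_t:=\max_{j>t}\mathrm{dist}(g_j,a(x_t))<T$ and $p_t:=(a(x_t),s_t)$. Then $\nu(g_j)\preceq p_t$ for all $j>t$. Set $z_1:=p_1$. For $t\ge2$, use interpolation to choose $z_t$ with
$$z_t\preceq z_{t-1},\qquad z_t\preceq p_t,\qquad\nu(g_j)\preceq z_t\quad\text{for all }j>t.$$
The grades $r_t$ of the nodes $z_t$ are nonincreasing, and $0\le r_t\le s_t<T$.

For regular $t$, (5) gives
$$\psi(s_t)-\psi(\mathrm{dist}(g_t,a(x_t)))\ge u.\tag{6}$$
Hence $\nu(g_t)\not\preceq p_t$. Since $\nu(g_t)\preceq z_{t-1}$, we must have $z_t\ne z_{t-1}$, and so $r_t<r_{t-1}$. The regular indices therefore have distinct values of $r_t$, and there are at most $T$ of them.

Next, reflection with $z=z_{t-1}$ and $z'=z_t$ gives $\mathrm{dist}(g_t,a(x_t))\le s_t+2(r_{t-1}-r_t)+4m$. Substitute this into (6), and use $s_t\ge r_t$ and the monotonicity of the $b_i$:
$$10u\ \le\ b_{r_t+1}+\frac1m\sum_{i=r_t+1}^{r_t+2(r_{t-1}-r_t)+4m}b_i\ \le\ 5b_{r_t+1}+\frac2m\sum_{r_t<i\le r_{t-1}}b_i.$$
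So each regular $t$ satisfies $b_{r_t+1}>u$ or $\sum_{r_t<i\le r_{t-1}}b_i\ge2mu$. The first case occurs at most $\#\{i:b_i>u\}$ times. The second occurs at most $B/(2mu)$ times, because the intervals $(r_t,r_{t-1}]$ are disjoint. This proves the bound on $\mathrm{sfat}_u(\mathcal F)$.

**Pseudo-dimension.** Suppose $x_1,\dots,x_4$ witness pseudo-dimension at least 4. Their thresholds are nonnegative, and some function exceeds all four. Let $f_t=f_{g_t,\ell_t}$ exceed all of them except the one at $x_t$.

By $(\ast)$, $f_t$ is masked at $x_t$ for at most one $t$, so we may assume it is not masked for $t=1,2,3$. For these $t$, set
$$p_t:=\Big(a(x_t),\ \max_{j\ne t}\mathrm{dist}(g_j,a(x_t))\Big).$$
These nodes have grade less than $T$. They satisfy $\nu(g_j)\preceq p_t$ for $j\ne t$, while $\nu(g_t)\not\preceq p_t$. This contradicts item 2 of Lemma 3.2. ∎

## D Proofs for Section 5: expansion and hardness

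*Proof of Lemma 5.1.* **Invariant functions are constant.** Let $\Gamma$ be the group generated by $\Lambda(E)$. For $i\ne j$, let $A_{ij}:=\{a\in\mathbb K:\mathrm{Id}+a\mathsf E_{ij}\in\Gamma\}$. These are additive groups, and taking commutators shows $A_{ij}A_{jk}\subset A_{ik}$ for distinct $i,j,k$.

Following the arc $i,i+1,\dots,j$ shows that $A_{ij}\supset\xi\mathbb F_q$ if the arc uses the pair $(0,1)$, and $A_{ij}\supset\mathbb F_q$ otherwise. Exactly one of the two arcs between $k$ and $j$ uses $(0,1)$. So the inclusion $A_{ik}A_{kj}A_{jk}\subset A_{ik}$ shows that $A_{ik}$ is closed under multiplication by $\xi\mathbb F_q$, and hence by $\xi\mathbb F_q[\xi]=\mathbb K$.

Thus every $A_{ik}$ equals $\mathbb K$, and $\Gamma=SL_m(\mathbb K)$. For $m\ge3$ this group is transitive on linearly independent pairs of vectors, and hence on $\mathcal L$. So only constants are fixed by all the $P_j$.

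**Pairs of projections.** Let $P_{ij}$ project onto the functions fixed by both $P_i$ and $P_j$, and put $\omega:=q^{-1/2}$. We claim that
$$\|P_iP_j-P_{ij}\|\le\omega.\tag{7}$$
If $i,j$ are not cyclically adjacent, the two groups commute and the left side is zero.

Otherwise, say $j=i+1$. Write $X(s):=\Lambda(e_i(s))$ and $Y(t):=\Lambda(e_j(t))$, with $X(0)=Y(0)=\mathrm{Id}$. Then $X(s)Y(t)=Y(t)X(s)Z(st)$, where $Z(r)$ is $\mathrm{Id}+r\xi\mathsf E_{i,i+2}$ if $0\in\{i,j\}$ and $\mathrm{Id}+r\mathsf E_{i,i+2}$ otherwise. The matrices $Z(r)$ commute with $X$ and $Y$.

Decompose $L_2(\mathcal L)$ according to the character $\chi$ of $\mathbb F_q$ by which $Z$ acts. Where $\chi$ is trivial, $P_iP_j=P_{ij}$. Where it is not, $Y(t)$ with $t\ne0$ sends an $X$-invariant function to one on which $X$ acts by the nontrivial character $s\mapsto\chi(st)$. On that subspace $P_{ij}=0$ and $P_iP_jP_i=P_i/q$, which proves (7).

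**The product.** Let $D_i:=\mathrm{Id}-P_i$ and $D:=\sum_iD_i$. By (7), $\|P_i+P_j\|\le1+\omega$ on the kernel of $P_{ij}$. Hence all nonzero eigenvalues of $D_i+D_j$ are at least $1-\omega$. Equivalently, $D_iD_j+D_jD_i\ge-\omega(D_i+D_j)$ as quadratic forms. Summing over pairs gives $D^2\ge(1-m\omega)D\ge D/2$. The kernel of $D$ consists of the constants, so $D\ge(\mathrm{Id}-\Pi)/2$.

Let $W:=P_0\cdots P_{m-1}$. By (7), swapping two neighboring factors changes the product by at most $2\omega$. Moving $P_i$ to the front shows $\|D_iW\|\le2m\omega$. Therefore, for every unit vector $v$,
$$\|(W-\Pi)v\|^2=\|(\mathrm{Id}-\Pi)Wv\|^2\le2\sum_i\|D_iWv\|^2\le8m^3\omega^2.\qquad∎$$

*Proof of Lemma 5.2.* Let $\kappa:=1/(16me^n)$. First choose $q\ge4m^2$ with $3m^{3/2}/\sqrt q<\kappa^m/2$. Then choose $G$. Finally choose $\mathbb K$ so large that
$$\beta:=\frac{32|G|}{\bar\psi^2|\mathbb K|}<\frac{\kappa^m}2.$$
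Suppose for contradiction that an algorithm as in the lemma exists with $8n\delta e^{2\varepsilon n/m}\le1$.

**Step 1: a hypothesis is accurate for few lines.** For a hypothesis $h$, let $\mathrm{Acc}(h):=\{\theta\in\Theta:\mathrm{err}_{Q_\theta}(h)\le\bar\psi/4\}$. For $g\in G$, put $h_g(y):=\mathbb E_{i,w}\,h(gw,i,y\Lambda(w))$, with $i,w$ drawn as in Section 5. For $\theta=(g,\ell)$,
$$\mathrm{err}_{Q_\theta}(h)\ \ge\ \tfrac12\big(\bar\psi-\mathbb E_{y\in\ell}\,h_g(y)\big)+\tfrac12\big(\mathbb E_{y\in\mathbb K^m}\,h_g(y)-\bar\psi\,|\mathbb K|^{1-m}\big).$$
So if $\theta\in\mathrm{Acc}(h)$, the mean of $h_g$ on $\ell$ exceeds its overall mean by at least $\bar\psi/4$.

Two distinct random points of a uniformly random affine line form a uniformly random pair of distinct points. Hence the mean of $h_g$ on a random line has variance at most $1/|\mathbb K|$. At least half of all lines belong to $\mathcal L$. By Chebyshev's inequality and a union bound over $g$, the projection of $\mathrm{Acc}(h)$ to $\mathcal L$ has density at most $\beta$.

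**Step 2: changing one color.** For $A\subset\Theta$, let $p_A(\theta)$ be the probability that the output $h$ on $n$ samples from $Q_\theta$ has $\mathrm{Acc}(h)=A$. Let $\tilde P_j$ denote averaging over the $U_j$-orbits in $\Theta$.

If $\theta,\theta'$ share a $U_j$-orbit, their samples can be coupled to agree outside the $k\sim\mathrm{Bin}(n,1/m)$ examples of color $j$. By (1), every family $\mathcal E$ of subsets of $\Theta$ satisfies
$$\sum_{A\in\mathcal E}p_A(\theta)\le e^n\sum_{A\in\mathcal E}p_A(\theta')+\delta',$$
where
$$\delta':=\delta\,\mathbb E\big[ke^{(k-1)\varepsilon}\big]=\frac{n\delta}m\Big(1+\frac{e^\varepsilon-1}m\Big)^{n-1}\le\frac{n\delta}{m}e^{2\varepsilon n/m}\le\frac1{8m}.$$
Average over $\theta'$ in the orbit, and take $\mathcal E=\mathcal E_j(\theta):=\{A:p_A(\theta)>2e^n\tilde P_jp_A(\theta)\}$. The first term on the right is then at most half the left side, so
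$$\sum_{A\in\mathcal E_j(\theta)}p_A(\theta)\le2\delta'\le\frac1{4m}.\tag{8}$$

**Step 3: removing $\delta$.** Give each pair $(A,\theta)$ the mass $p_A(\theta)/|\Theta|$, so that the total mass is $1$. Delete pairs in three rounds.

1. Delete those with $\theta\notin A$. By accuracy, this removes mass at most $1/2$.
2. Delete those with $A\in\mathcal E_j(\theta)$ for some $j$. By (8), this removes at most $1/4$.
3. While there are $A$, $j$ and a $U_j$-orbit $O$ such that $\{A\}\times O$ retains positive mass that is at most $1/(8m)$ of its original mass, delete $\{A\}\times O$. Each triple $(A,j,O)$ is used at most once, so this removes at most $1/8$.

Some mass survives. Fix an $A$ with surviving mass, and let $p$ be $p_A$ with the deleted values set to zero. Then $p$ is nonzero and supported on $A$. Wherever $p(\theta)>0$, rounds 3 and 2 give
$$\tilde P_jp(\theta)\ \ge\ \frac1{8m}\tilde P_jp_A(\theta)\ \ge\ \kappa\,p(\theta).$$
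Thus $\tilde P_jp\ge\kappa p$ everywhere, for every $j$.

**Step 4: applying expansion.** Let $\bar p(\ell):=\sum_gp(g,\ell)$. Summing over $g$ gives $P_j\bar p\ge\kappa\bar p$ pointwise. The $P_j$ preserve pointwise inequalities, so $P_0\cdots P_{m-1}\bar p\ge\kappa^m\bar p$.

By Step 1, the support of $\bar p$ has density at most $\beta$, so Cauchy–Schwarz gives $\langle\bar p,\Pi\bar p\rangle\le\beta\|\bar p\|^2$. By Lemma 5.1,
$$\kappa^m\|\bar p\|^2\le\langle\bar p,P_0\cdots P_{m-1}\bar p\rangle\le\big(\beta+3m^{3/2}/\sqrt q\big)\|\bar p\|^2<\kappa^m\|\bar p\|^2,$$
a contradiction. ∎

## E Proofs for Section 7: the algorithm `SlopeLearn`

*Proof of Lemma 7.2.* Write $\mathcal H_r[g,A]:=\{h\in\mathcal H:|h-g|\le r\tau\text{ on }A\}$, and fix $u\in[\eta,1]$. Suppose $\sigma$ has length $r\le d+1$ and has exactly $k$ entries of size at least $2u$. We claim that for $g\in\mathcal G_\sigma$ and $|A|\le d+1-k$, the class $\mathcal H_r[g,A]$ is nonempty and has $\mathrm{sfat}_u\ge k$.

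We induct on $r$. For $r=0$, the class contains $g$. Otherwise write $\sigma=\sigma'\rho$, and choose $f\in\mathcal G_{\sigma'}$ that is within $\tau$ of $g$ on $A$ and has $\|f-g\|_\infty>\rho$. If $\rho<2u$, the claim follows from $\mathcal H_{r-1}[f,A]\subset\mathcal H_r[g,A]$.

If $\rho\ge2u$, choose $x$ with $|f(x)-g(x)|>\rho$, and let $A':=A\cup\{x\}$. Choose $f'\in\mathcal G_{\sigma'}$ within $\tau$ of $g$ on $A'$. By induction, $\mathcal H_{r-1}[f,A']$ and $\mathcal H_{r-1}[f',A']$ are nonempty and have $\mathrm{sfat}_u\ge k-1$. Both lie in $\mathcal H_r[g,A]$. They are $u$-split at $x$, because $\rho-(2r-1)\tau\ge2u-\eta\ge u$. The claim now follows from (2).

Taking $u=\eta$ shows that $\mathcal G_\sigma$ is empty when $\sigma$ has length $d+1$, and hence also when it is longer. For nonempty $\mathcal G_\sigma$, the claim gives
$$|\sigma|=2\int_0^1\#\{\text{entries of }\sigma\text{ of size}\ge2u\}\,du\le2\eta d+2\int_\eta^1\phi(u)\,du\le2\alpha+2\alpha I\le3\alpha I.\qquad∎$$

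*Proof of Lemma 7.3.* Let $\gamma:=\tau/4$, and start with $U:=V$. As long as $U$ has two $(\tau/2)$-split subsets of size at least $\gamma|U|$ each, replace $U$ by one of them that has smaller $\mathrm{sfat}_{\tau/2}$ than $U$. Such a choice exists by (2). The process stops after at most $\mathrm{sfat}_{\tau/2}(\mathcal C)$ rounds, leaving $|U|\ge|V|/L>1$. Let $g$ be the mean of $U$.

Fix $x$, and let $a\le b$ be the $\lceil\gamma|U|\rceil$-th smallest and largest of the values $f(x)$, $f\in U$. Since the process stopped, $b-a<\tau/2$. Fewer than $\gamma|U|$ values lie on each side of $[a,b]$, so $g(x)\in[a-2\gamma,b+2\gamma]$. Hence all but a $2\gamma$ fraction of $U$ is within $\tau$ of $g$ at $x$. On any $d+1$ points, the exceptional fraction is at most $2\gamma(d+1)=\eta/4$.

Since $U$ is separated and $|U|\ge2$, the quantity $\mu:=\mathbb E_{f\in U}\|f-g\|_\infty$ lies in $[4\eta,2]$. Choose $\rho\in\{2\eta,4\eta,\dots\}$ with $2\rho\le\mu<4\rho$; then $\rho\le1$. Distances are at most $2$, so at least a $\rho/2\ge\eta$ fraction of $U$ has $\|f-g\|_\infty>\rho$. This exceeds the exceptional fraction, so $g\in\mathcal G_{\sigma\rho}$. ∎

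*Proof of Lemma 7.4.* Fix a maximal separated subset $N_\sigma$ of each $\mathcal G_\sigma$. Given $f$ and an integer $k\ge0$, let $\mu_f(k)$ be the greatest length of a record $\sigma$ for which $\mathcal G_\sigma$ meets the closed ball of radius $24\eta k$ around $f$. This is a nondecreasing function with values in $\{0,\dots,d\}$, so $\mu_f(k)=\mu_f(k+1)$ for some $k\le d$.

Choose such a $k$, a record $\sigma$ of length $\mu_f(k)$, and $g\in\mathcal G_\sigma$ within $24\eta k$ of $f$. Let $\mathrm{Rep}(f)$ be a member of $N_\sigma$ within $8\eta$ of $g$. Then $\|\mathrm{Rep}(f)-f\|_\infty\le24\eta d+8\eta\le32\alpha$.

Now consider those members of a set of diameter at most $16\eta$ that were assigned the same pair $(k,\sigma)$, and let $f_0$ be one of them. Their images lie in $N_\sigma$, within $24\eta(k+1)$ of $f_0$. If there were more than $L$ images, Lemma 7.3 would give a mean of some of them with a longer record. Balls are convex, so this would contradict $\mu_{f_0}(k+1)=\mu_{f_0}(k)$. The lemma follows because there are at most $(d+1)R$ pairs $(k,\sigma)$. ∎

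*Proof of Lemma 7.5.* **Few candidates.** Fix $\sigma$. Suppose the functions $f\in\mathcal G_\sigma$ with $\mathrm{slope}_S(f,\sigma)<\lambda$ contain a separated set of size greater than $L$. Take $U,g,\rho$ from Lemma 7.3. Convexity of the loss and the bound on the slopes give
$$5\lambda\rho\ \le\ \mathbb E_{f\in U}F_S(f,\sigma)-F_S(g,\sigma\rho)\ \le\ \lambda\big(\mathbb E_{f\in U}\|f-g\|_\infty+\eta\big)\ <\ \lambda(4\rho+\rho/2),$$
a contradiction. These functions are therefore covered by at most $L$ sets of diameter at most $16\eta$. By Lemma 7.4, at most $M$ hypotheses have score less than $\lambda$.

By Lemma 7.2, $F_S$ is bounded. Any pair within $\eta$ of minimizing it has slope at most $1$, so some hypothesis has score at most $1$. Thus the algorithm is well-defined.

**Privacy.** Let $S,S'$ differ in one example. The loss on one example is 1-Lipschitz in $\|\cdot\|_\infty$, so all slopes, and hence all scores, change by at most $2$. On either dataset, the outputs with score at least $\lambda-2$ have total probability at most $Me^{-\varepsilon(\lambda-3)/4}=\delta/2$. Every other output is also available on the other dataset, and its weight changes by a factor of at most $e^{\varepsilon/2}$.

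The normalizing constants therefore satisfy $Z_S\ge e^{-\varepsilon/2}(1-\delta/2)Z_{S'}$. For every event $\mathcal E$, it follows that
$$\Pr_S[\mathcal E]-\delta\ \le\ (1-\delta/2)\big(\Pr_S[\mathcal E]-\delta/2\big)\ \le\ e^\varepsilon\Pr_{S'}[\mathcal E].$$

**Accuracy.** The output is $\mathrm{Rep}(g)$ for some pair $(g,\sigma)$ with slope less than $\lambda$. Compare this pair with $(h,\emptyset)$ for any $h\in\mathcal H$. Lemma 7.2 and $\alpha I\ge2/3$ give
$$\sum_i|g(x_i)-y_i|-\sum_i|h(x_i)-y_i|\ \le\ 5\lambda|\sigma|+3\lambda\ \le\ 20\lambda\alpha I.$$
Dividing by $n$ and using $\|\mathrm{Rep}(g)-g\|_\infty\le32\alpha$ completes the proof. ∎
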